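# Faster Gaussian Process Inference with Gradients in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditioning a Gaussian process on $N$ gradients in $D$ dimensions means solving a linear system of order $ND$. For dot product and stationary (radial) kernels, de Roos, Gessner and Hennig reduced the cost to $O(N^2D+N^6)$ when $N<D$. We give two faster methods, counting operations in exact real arithmetic. The first is randomized and uses fast matrix multiplication. For any positive definite Gram matrix of these kernel classes, it returns the exact solution and the determinant in $O(N^2D+N^{3.094}\min\{N,D\})$ operations. The second is a preconditioned iteration whose rate depends on the geometry of the inputs. For inputs with i.i.d. symmetric sub-Gaussian coordinates and $N\le c_0D^2/\log^3D$, with high probability it reaches relative accuracy $\varepsilon$ in $O(N^2D+N^3\log(2N/\varepsilon))$ operations with schoolbook multiplication. This holds simultaneously for all differentiable scale mixtures of Gaussian kernels, all isotropic lengthscales and all noise levels, including zero.

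## 1 Introduction

Derivatives of a Gaussian process (GP) are jointly Gaussian with its values, so gradients can serve as observations (Rasmussen & Williams, 2006). The obstacle is the size of their Gram matrix, whose Cholesky factorization takes $O(N^3D^3)$ operations.

De Roos et al. (2021) wrote this matrix as a Kronecker product plus a correction of rank at most $N^2$. Woodbury's identity then gives exact inference in $O(N^2D+N^6)$ operations. They reached $O(N^2D+N^3)$ for a quadratic kernel and a quadratic objective. The sixth power comes from a dense system of order $N^2$, and it remains in the exact conditionals of Seung & Katzfuss (2026).

We show that this dense system need not be formed. Multiplying it with many vectors at once amounts to three rectangular matrix products, which leads to a faster exact solver. Moreover, when the inputs are well spread, the terms of degree three and higher in the kernel's expansion act almost like independent noise. The remaining terms can be preconditioned at cubic cost.

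**Contributions.** For the kernel classes of de Roos et al., with exact gradients or noise matched to the kernel metric, we prove the following.

- Exact inference, including the marginal likelihood, takes $O(N^2D+N^{4.094})$ operations for $N\le D$ and $O(N^{3.094}D)$ for $N>D$. The algorithm is randomized, uses fast matrix multiplication, and needs only a positive definite Gram matrix (Theorem 1).
- For Gaussian scale mixtures and power series with nonnegative coefficients, an explicit preconditioner gives a convergence rate governed by three parameters. In the stationary case they depend only on the inputs and are invariant under rescaling (Theorem 2).
- For these stationary kernels and random designs with up to $c_0D^2/\log^3D$ points, an $\varepsilon$-accurate solve costs $O(N^2D+N^3\log(2N/\varepsilon))$ with high probability. Up to the logarithm, this is the cost of standard GP regression without gradients (Corollary 1). A smoothed bound covers randomly perturbed designs with $N\le D/4$ (Corollary 2).

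## 2 Theory

This section fixes the model, describes the structure we use, and states the two theorems. The longer proofs are in the appendices.

### 2.1 Gaussian Processes

The prior covariance is $k(r)$, where

$$r=(x-c)^\top\Lambda(x'-c)\quad\text{(dot product)},\qquad r=(x-x')^\top\Lambda(x-x')\quad\text{(stationary)},$$

and $\Lambda\succ0$ is diagonal. The gradient at $x_a$ is observed with independent Gaussian noise of covariance $\sigma_a^2\Lambda$, where $\sigma_a=0$ is allowed.

The substitutions $x\mapsto\Lambda^{1/2}(x-c)$ for inputs and $g\mapsto\Lambda^{-1/2}g$ for gradients cost $O(ND)$ operations. We therefore assume $\Lambda=I$ and $c=0$. For stationary kernels the center $c$ may be chosen freely.

**Notation.** The matrices $X,G\in\mathbb R^{D\times N}$ hold the inputs and the observed gradients minus their prior means. We put $d=\min\{N,D\}$ and regard

$$A=\nabla K\nabla'+\operatorname{diag}(\sigma_a^2)\otimes I$$

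as an operator on matrices $Z=[z_1,\dots,z_N]\in\mathbb R^{D\times N}$. Its quadratic form is written $A[Z]$. Posterior means require $A^{-1}G$, each posterior variance requires one more solve, and the marginal likelihood also requires $\det A$.

Tensors carry the Frobenius norm, and $\operatorname{Sym}$ is the orthogonal projection onto symmetric tensors.

**Cost model.** Real arithmetic, square roots and evaluations of $k',k''$ have unit cost. In Theorem 2 we also charge the customary $O(N^3)$ for a singular value decomposition of order $N$.

Let $\omega(\kappa)$ be the exponent of multiplying an $N\times N$ matrix by an $N\times N^\kappa$ matrix, and let $\omega=\omega(1)$. Permuting the three dimensions does not change this exponent. Extending the bound $\omega\le9/4$ of OpenAI (2026), Uznański (2026, Corollary 1.2) shows that in characteristic zero

$$\omega(\kappa)\le1+\kappa+\frac1{4\kappa}\qquad(\kappa\ge1/2).\tag{1}$$

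See also Amanov et al. (2026, Theorem 1.2).

### 2.2 Kernel Structure

Let $K',K''$ collect $k',k''$ at all pairs of inputs. The multiplication formulas of de Roos et al. have the form

$$AZ=ZB+X\,\mathcal C(Z^\top X),\tag{2}$$

where the linear map $\mathcal C$ costs $O(N^2)$ operations.

- For dot product kernels, $B=K'+\operatorname{diag}(\sigma_a^2)$ and $\mathcal C(J)=K''\odot J$.
- For stationary kernels, $B=-2K'+\operatorname{diag}(\sigma_a^2)$ and $\mathcal C(J)=F-\operatorname{diag}(F^\top\mathbf 1)$. Here $F_{ba}=4K''_{ab}(J_{ba}-J_{bb})$, with $F_{ba}=0$ when $x_a=x_b$.

Write $X=QY$, where $Q\in\mathbb R^{D\times d}$ has orthonormal columns, and take $Q=I$ if $D\le N$. For $Z=QW+Z_\perp$ with $Q^\top Z_\perp=0$, Eq. (2) becomes

$$AZ=Q\,M(W)+Z_\perp B,\qquad M(W)=WB+Y\,\mathcal C(W^\top Y).\tag{3}$$

This splitting is orthogonal. If $A\succ0$, then $M\succ0$, and $B\succ0$ whenever $D>N$. Also $\det A=\det M\,(\det B)^{D-d}$. Thus $O(N^2D)$ operations reduce inference to the operator $M$, which has order $Nd$.

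**Geometry of the inputs.** The preconditioner uses a finer structure. Suppose all $x_a\ne0$, and put

$$\rho_a=\|x_a\|^2,\qquad \hat x_a=x_a/\|x_a\|,\qquad S_{ab}=\hat x_a^\top\hat x_b,$$

$$\mathcal T_a^p=\{\operatorname{Sym}(y\otimes\hat x_a^{\otimes(p-1)}):y\in\mathbb R^D\}.$$

The space $\mathcal T_a^p$ consists of the directional derivatives of $x\mapsto x^{\otimes p}$ at $x_a$.

**Definition 1.** Let $\Gamma=\lambda_{\max}(S)\in[1,N]$. Let $\lambda\in[0,1]$ be the largest number such that $\|\sum_aT_a\|^2\ge\lambda\sum_a\|T_a\|^2$ for all $T_a\in\mathcal T_a^3$.

Degree three controls all higher degrees.

**Lemma 1.** *For every $p\ge3$ and all $T_a\in\mathcal T_a^p$,*

$$\lambda\sum_a\|T_a\|^2\le\Big\|\sum_aT_a\Big\|^2\le\frac32\Gamma\sum_a\|T_a\|^2.$$

*Moreover, $\lambda\ge\lambda_{\min}(S)^3/11$.*

**Dot product kernels.** Class (D) consists of the series $k(r)=\sum_pb_pr^p$ with all $b_p\ge0$, some $b_p>0$ with $p\ge3$, and radius of convergence greater than $\max_a\rho_a$. Set

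$$\tau=\max_a\frac{\sum_{p\ge3}p^2b_p\rho_a^p}{\sum_{p\ge3}p\,b_p\rho_a^p},\qquad L=0.$$

For a polynomial kernel, $\tau$ is at most the degree.

**Stationary kernels.** Class (S) consists of the mixtures $k(r)=\int e^{-tr/2}\,d\mu(t)$, where $\mu$ is a finite positive measure on $[0,\infty)$ with $0<\int t\,d\mu<\infty$. By Schoenberg (1938), these are the nonconstant radial kernels that are valid in every dimension and give mean-square differentiable processes. They include the squared exponential kernel, the rational quadratic kernels and the Matérn kernels with $\nu>1$. Set

$$\tau=\frac{\max_a\rho_a}{\min_a\rho_a},\qquad L=\lceil\tau\ln(2N)\rceil.$$

For the squared exponential kernel, set $\tau=L=1$ instead.

**The preconditioner.** Define the following quantities.

| | Class (D) | Class (S) |
|---|---|---|
| $H^0_{ab}$ | $k'(0)$ | $-2k'(\rho_a+\rho_b)$ |
| $\theta_a$ | $\sqrt{k''(0)}$ | $2\sqrt{k''(2\rho_a)}$ |
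| $\alpha_a$ | $k'(\rho_a)-k'(0)-\rho_ak''(0)$ | $2k'(2\rho_a)-2k'(0)-4\rho_ak''(2\rho_a)$ |

With $\Theta=\operatorname{diag}(\theta_a)$ and $H=H^0+\operatorname{diag}(\sigma_a^2+\tau\Gamma\alpha_a)$, let $P$ be the symmetric operator with quadratic form

$$P[Z]=\operatorname{tr}(ZHZ^\top)+2\|\operatorname{Sym}(Z\Theta X^\top)\|^2.\tag{4}$$

The matrix $H^0$ accounts for degree one, the second term for degree two, and the $\alpha_a$ for all higher degrees.

**Proposition 1.** *There are absolute constants $c_1,C_1>0$ such that, for every kernel of class (D) or (S) and all nonzero inputs, $H\succ0$ and*

$$A[Z]\ge c_1\frac{\lambda}{\tau\Gamma}\,P[Z]\quad\text{for all }Z.$$

*In addition, $A[Z]\le C_1P[Z]$ on a subspace of codimension at most $L$.*

Lemma 1 and Proposition 1 are proved in Appendix B.

### 2.3 Implementation

**Exact inference.** The first algorithm applies $M$ to large blocks of vectors. In the resulting Krylov basis, $M$ becomes a block Hankel matrix, which can be factored quickly. The algorithm uses only Eq. (2), so it is not limited to classes (D) and (S).

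**Theorem 1.** *Let $k$ be a dot product or stationary kernel with $A\succ0$. A randomized algorithm computes $A^{-1}G$ and $\det A$ exactly, with probability one, in*

$$O\big(N^2D+N^{3.094}\min\{N,D\}\big)$$

*operations. More generally, the cost is $O(N^2D+N^{1+e}d)$ for any fixed $\beta\ge0$ and*

$$e>\max\{\omega(1+\beta)-\beta,\ (\omega-1)\beta\}.$$

*With schoolbook multiplication it is $O(N^2D+N^3d^2)$. Each further right-hand side costs $O(N^2D+N^2d^2)$.*

The proof is in Appendix A. Only the value $3.094$ depends on Eq. (1). The older bounds $\omega<2.38$ and $\omega(2.5)<3.73$ (Le Gall & Urrutia, 2018) give $3.23$, with $\beta=1.5$.

**Iterative inference.** The second algorithm is deterministic. It computes $Z_\perp$ directly from Eq. (3) and runs conjugate gradients (CG) on $M$, preconditioned by Eq. (4).

**Theorem 2.** *Let $k$ be of class (D) or (S), let the inputs be nonzero with $\lambda>0$, and let $0<\varepsilon<1$. Then $A\succ0$. After a setup of $O(N^2D+N^3)$ operations and*

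$$O\Big(L+\sqrt{\tau\Gamma/\lambda}\,\log(2/\varepsilon)\Big)$$

*iterations, the method gives $\tilde Z$ with*

$$A[\tilde Z-A^{-1}G]\le\varepsilon^2A[A^{-1}G].\tag{5}$$

*An iteration consists of a constant number of matrix products with dimensions at most $N$, plus $O(N^2)$ operations. With schoolbook multiplication it costs $O(N^2d)$. All implied constants are absolute.*

The proof is in Appendix C. The iteration can be run without knowing $\lambda$. By Cauchy–Schwarz, Eq. (5) bounds the error of every posterior mean of a value or derivative by $\varepsilon\,A[A^{-1}G]^{1/2}$ times its prior standard deviation.

## 3 Related Work

Eq. (2) and the bound $O(N^2D+N^6)$ are due to de Roos et al. (2021). Ament & Gomes (2022) extended fast multiplication to composite kernels and to Hessian observations. Seung & Katzfuss (2026) reduce $m$ gradients to $m^2$ directional derivatives inside a Vecchia approximation, at cost $O(m^2D+m^6)$ per conditional. Eq. (3) is a reduction of the same kind. Eriksson et al. (2018), Padidar et al. (2021) and Huang (2025) gain speed by approximating the kernel or the posterior.

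A fair comparison gives the earlier methods fast multiplication too. For $N\le D$ and $\omega\le9/4$, dense elimination on $M$ costs $N^{4.5+o(1)}$. Running CG on $M$ to termination costs $N^{4.25+o(1)}$, or $O(N^5)$ with schoolbook products. The exponent $4.094$ is below all of these.

The solver behind Theorem 1 follows the block Krylov method of Coppersmith (1994) and Eberly et al. (2007). Lemma 2 is a variant of the latter's efficient block projections. Lemma 3 is a block form of the classical fast Hankel solvers (Brent et al., 1980). Casacuberta & Kyng (2021) combine such tools with rectangular multiplication to invert sparse matrices. Our addition is the batched evaluation of Eq. (3) and its consequence for GP inference.

Separating a kernel by polynomial degree is standard in the study of large lengthscales (Fornberg et al., 2011; Barthelmé & Usevich, 2021). For function values at random high-dimensional inputs, high degrees are known to act like a ridge (El Karoui, 2010; Ghorbani et al., 2021). Proposition 1 is a deterministic counterpart for gradients, which stays valid as the lengthscale diverges.

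The number $\lambda^{-1/2}$ is the condition number of a symmetric tensor decomposition in the sense of Breiding & Vannieuwenhoven (2018). We estimate it for random inputs by standard decoupling and matrix concentration, as used for random subdictionaries by Tropp (2008). Hopkins et al. (2019) study related random matrices. The treatment of outlying eigenvalues in CG follows Axelsson & Lindskog (1986).

## 4 Applications

We bound the parameters of Theorem 2 for two families of designs. Class (S) is closed under rescaling, so both results hold for every isotropic lengthscale. The proofs are in Appendix D.

### 4.1 Random Designs

Global surrogates are often trained on Gaussian samples or on uniform samples from a cube. The next result covers both, and it reaches well beyond $N<D$.

**Corollary 1.** *Let the entries of $X$ be i.i.d., symmetric and sub-Gaussian with unit variance. There are $c_0,D_0>0$ such that, if $D\ge D_0$ and $N\le c_0D^2/\log^3D$, then with probability at least $1-1/D$,*

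$$\lambda\ge\tfrac12,\qquad\Gamma=O(1+N/D),\qquad\max_a\rho_a\le4\min_a\rho_a.$$

*On this event, for all kernels of class (S), all $\sigma_a\ge0$ and all $G$, accuracy (5) is reached in*

$$O\big(N^2D+N^3\log(2N/\varepsilon)\big)$$

*operations with schoolbook multiplication. For class (D), the second term gains a factor $\sqrt\tau$. All constants depend only on the sub-Gaussian norm.*

For this method the range of $N$ is optimal up to logarithms. Symmetric tensors of order three have dimension $\binom{D+2}{3}$, so $\lambda=0$ whenever $N>(D+1)(D+2)/6$.

### 4.2 Perturbed Designs

In the low-data regime, any design becomes well spread after a random perturbation.

**Corollary 2.** *Let $N\le D/4$ and $0<\eta\le1$. Let $x_a=\bar x_a+\eta\xi_a/\sqrt D$, where the $\bar x_a$ are arbitrary points of the unit ball and the $\xi_a$ are independent standard Gaussian vectors. With probability at least $1-2e^{-D/200}$, for all kernels of class (S), all $\sigma_a\ge0$ and all $G$, accuracy (5) is reached in $O(\sqrt N\,\eta^{-3}\log(2/\varepsilon))$ iterations. With any multiplication algorithm of exponent at most $5/2$, the total cost is*

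$$O\big(N^2D+N^3\eta^{-3}\log(2/\varepsilon)\big).$$

## 5 Discussion and Future Work

The exponent of $N$ in exact inference drops from $6$ to $4.094$, with no assumption beyond a positive definite Gram matrix. This is a statement about arithmetic complexity. Monomial Krylov bases are ill-conditioned, and the algorithms behind Eq. (1) are not practical.

The iterative method uses only standard dense linear algebra, but we have not tested it or analyzed its rounding errors. It returns an $\varepsilon$-accurate solution and no determinant. Its bound deteriorates when $\lambda$ is small, as can happen along the trajectory of an optimizer. We do not obtain cubic cost for arbitrary inputs. Stable exact solvers and noise that is not matched to $\Lambda$ are natural next steps.

# Supplementary Material

## A Linear Algebra

### A.1 A Block Krylov Basis

Let $M\succ0$ have order $ms$. For $\gamma,\delta\in\mathbb R^m$ define

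$$U=\gamma\otimes I_s,\qquad\Delta=\operatorname{diag}(\delta)\otimes I_s,\qquad\Omega=\Delta M,\qquad\mathcal K=[U,\Omega U,\dots,\Omega^{m-1}U].$$

**Lemma 2.** *The determinant of $\mathcal K$ is a nonzero polynomial in $(\gamma,\delta)$.*

*Proof.* We use induction on $m$. For $m=1$ the determinant is $\gamma_1^s$.

For $m>1$, let primes denote the corresponding objects for the leading $m-1$ blocks, and let $M''$ be the last block column of $M$ without its last block. Set $\delta_m=0$. For $j\ge1$, the last block of $\Omega^jU$ then vanishes. Its other blocks form $(\Omega')^{j-1}V$, where $V=\Omega'U'+\gamma_m\Delta'M''$. Hence

$$\det\mathcal K=\pm\gamma_m^s\det[V,\Omega'V,\dots,(\Omega')^{m-2}V].$$

At $\gamma_m=0$, the last determinant equals $\det\Delta'\det M'\det\mathcal K'$. This is a nonzero polynomial, by $M'\succ0$ and the induction hypothesis. ∎

### A.2 Block Hankel Matrices

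Fix $\bar\omega>2$ such that matrices of order $s$ can be multiplied in $O(s^{\bar\omega})$ operations. We use two standard facts. The inverse and determinant of a positive definite matrix of order $s$ cost $O(s^{\bar\omega})$ (Strassen, 1969). A product of matrix polynomials of order $s$ and degree $q$ costs $O(qs^{\bar\omega}\operatorname{polylog}(2q))$ (Cantor & Kaltofen, 1991).

**Lemma 3.** *Let $\mathsf H=(h_{i+j})_{0\le i,j<m}$ be positive definite, with blocks of order $s$. In $O(ms^{\bar\omega}\operatorname{polylog}(2m))$ operations one can compute $\det\mathsf H$ and a representation of $\mathsf H^{-1}$ that can be applied to a vector in $O(m^2s^2)$ operations.*

*Proof.* For a matrix polynomial $F(x)=\sum_lF^{(l)}x^l$, put $\ell_i(F)=\sum_lh_{i+l}F^{(l)}$, with $h_j=0$ for $j>2m-2$. Then $\ell_i(xF)=\ell_{i+1}(F)$.

The leading block submatrices of $\mathsf H$ are invertible. So for each $j<m$ there is a unique monic $F_j$ of degree $j$ with $\ell_i(F_j)=0$ for all $i<j$. Put $E_j=\ell_j(F_j)$.

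Let $\mathsf F$ be the block unit upper triangular matrix whose $j$th block column lists the coefficients of $F_j$. The matrix $\mathsf F^\top\mathsf H\mathsf F$ is symmetric and block lower triangular, so it equals $\operatorname{diag}(E_j)$. Therefore

$$E_j\succ0,\qquad\det\mathsf H=\prod_j\det E_j,\qquad\mathsf H^{-1}=\mathsf F\operatorname{diag}(E_j^{-1})\mathsf F^\top.$$

*Recurrence.* Set $F_{-1}=0$ and $\mathsf b_0=0$. For $j\le m-2$,

$$F_{j+1}=xF_j-F_j\mathsf a_j-F_{j-1}\mathsf b_j,$$

where

$$\mathsf b_j=E_{j-1}^{-1}E_j\ \ (j\ge1),\qquad\mathsf a_j=E_j^{-1}\big(\ell_{j+1}(F_j)-\ell_j(F_{j-1})\mathsf b_j\big).$$

Indeed, the right-hand side is monic of degree $j+1$ and is annihilated by $\ell_0,\dots,\ell_j$.

*Divide and conquer.* Consider $q$ steps starting at $j$. The input is $\ell_i([F_{j-1},F_j])$ for $\max\{0,j-1\}\le i\le j+2q-1$. The output consists of the matrices $\mathsf a,\mathsf b,E$ of these steps and a matrix polynomial $\Psi$ of order $2s$ and degree at most $q$ with

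$$[F_{j+q-1},F_{j+q}]=[F_{j-1},F_j]\Psi.$$

For $q=1$ the recurrence provides this output. Otherwise split $q=q_1+q_2$ evenly and carry out the first $q_1$ steps, obtaining $\Psi_1$. The input for the remaining steps is

$$\ell_i([F_{j+q_1-1},F_{j+q_1}])=\sum_{l\le q_1}\ell_{i+l}([F_{j-1},F_j])\,\Psi_1^{(l)},\qquad j+q_1-1\le i\le j+q_1+2q_2-1.$$

All terms are available because $i+l\le j+2q-1$, and the sums form one polynomial product. A second recursive call gives $\Psi_2$, and $\Psi=\Psi_1\Psi_2$.

The call with $j=0$ and $q=m-1$ thus has the stated cost. It also gives $F_{m-1}$, from which $E_{m-1}$ follows with $m$ matrix products.

*Applying the inverse.* For a block vector $y$ and $i+j<m$, let $c_{j,i}=\sum_l(F_j^{(l)})^\top y_{i+l}$. Then $c_{0,i}=y_i$ and

$$c_{j+1,i}=c_{j,i+1}-\mathsf a_j^\top c_{j,i}-\mathsf b_j^\top c_{j-1,i}.$$

This computes $\mathsf F^\top y=(c_{j,0})_j$ in $O(m^2s^2)$ operations. The transposed linear computation applies $\mathsf F$ at the same cost. ∎

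### A.3 Proof of Theorem 1

By Eq. (3) it suffices to treat $M$, of order $n=Nd$. Let $s=\lceil N^\beta\rceil$. Note that $e>2$, because $\omega(1+\beta)\ge2+\beta$.

If $n<s$, form $M$ entrywise and invert it directly. This costs $nN^{(\omega-1)\beta+o(1)}=O(nN^e)$.

Otherwise let $m=\lceil n/s\rceil\le2n/s$, and pad $M$ with an identity block to order $ms$. Draw the entries of $\gamma,\delta$ independently and uniformly from $[1,2]$. By Lemma 2, $\mathcal K$ is invertible with probability one. Compute $\mathcal K$ and

$$h_j=U^\top M\Omega^jU,\qquad0\le j<2m.$$

This takes $2m$ products of $M$ with blocks of $s$ vectors. The products with $\Delta$ and $U^\top$ cost $O(n^2)$ in total.

Since $(\Omega^i)^\top M=M\Omega^i$, we have

$$\mathsf H:=(h_{i+j})=\mathcal K^\top M\mathcal K,\qquad\mathsf H^+:=(h_{i+j+1})=\mathcal K^\top M\Delta M\mathcal K.$$

Both matrices are positive definite, and

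$$M^{-1}=\mathcal K\mathsf H^{-1}\mathcal K^\top,\qquad\det M=\frac{\det\mathsf H^+}{\det\Delta\,\det\mathsf H}.$$

Lemma 3 now gives the determinant, and it gives each solve in $O(n^2)$ operations.

It remains to bound the cost of applying $M$ to $W_1,\dots,W_s$. Stack the $s$ copies of each product in Eq. (3):

1. all $W_iB$ form one $(sd\times N)$ by $(N\times N)$ product;
2. all $W_i^\top Y$ form one $(sN\times d)$ by $(d\times N)$ product;
3. all $Y\mathcal C(W_i^\top Y)$ form one $(d\times N)$ by $(N\times sN)$ product.

Since $d\le N$, these cost $N^{\omega(1+\beta)+o(1)}$, which also covers the $O(sN^2)$ operations for $\mathcal C$. The total is

$$nN^{\omega(1+\beta)-\beta+o(1)}+nN^{(\omega-1)\beta+o(1)}+O(n^2)=O(nN^e).$$

For $\beta=1.675$, Eq. (1) gives

$$\omega(1+\beta)-\beta\le2+\frac1{10.7}<2.0935,\qquad(\omega-1)\beta\le2.09375.$$

Hence $e=2.094$ is admissible. With $s=1$ and schoolbook products, the $2n$ multiplications by $M$ dominate and cost $O(N^3d^2)$. ∎

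## B Kernel Derivatives

We use two elementary facts. The definition of $\Gamma$ gives, for scalars or tensors $y_a$ of a common order,

$$\Big\|\sum_ax_a\otimes y_a\Big\|^2\le\Gamma\sum_a\rho_a\|y_a\|^2.\tag{6}$$

For a unit vector $\hat x$ and $w\perp\hat x$, the $p$ placements of $w$ among the factors are orthogonal to each other and to $\hat x^{\otimes p}$. Hence

$$\big\|\operatorname{Sym}\big((\zeta\hat x+w)\otimes\hat x^{\otimes(p-1)}\big)\big\|^2=\zeta^2+\|w\|^2/p.\tag{7}$$

### B.1 Proof of Lemma 1

Fixing the last $p-3$ indices of $\operatorname{Sym}(y\otimes\hat x_a^{\otimes(p-1)})$ leaves a linear combination of $\operatorname{Sym}(y\otimes\hat x_a^{\otimes2})$ and $\hat x_a^{\otimes3}$. This slice lies in $\mathcal T_a^3$. Squared norms add over slices, so it suffices to treat $p=3$. In that case the lower bound is Definition 1.

For the upper bound, write $T_a=\operatorname{Sym}(\hat x_a\otimes T_a')$ with $T_a'=\operatorname{Sym}(y_a\otimes\hat x_a)$. By Eq. (7), $\|T_a'\|^2\le\frac32\|T_a\|^2$. Since $\operatorname{Sym}$ is a contraction, Eq. (6) gives the claim.

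For the last assertion, suppose $s_0=\lambda_{\min}(S)>0$. Let $v_a$ be the basis dual to the $\hat x_a$ in their span. Its Gram matrix is $S^{-1}$, so $1\le\|v_a\|^2\le1/s_0$. The Gram matrix of the tensors $v_a\otimes v_a$ is a principal submatrix of $S^{-1}\otimes S^{-1}$. Thus, for $T=\sum_bT_b$,

$$\sum_a\|T(v_a,v_a,\cdot)\|^2\le s_0^{-2}\|T\|^2.$$

Only $T_a$ contributes to the $a$th contraction. With $y_a=\zeta\hat x_a+w$ and $w\perp\hat x_a$,

$$T(v_a,v_a,\cdot)=\big(\zeta+\tfrac23w^\top v_a\big)\hat x_a+\tfrac13w.$$

Let $\nu_1,\nu_2$ be the squared norms of these two orthogonal terms. Then $\zeta^2\le2\nu_1+8\|v_a\|^2\nu_2$ and $\|w\|^2/3=3\nu_2$. Hence $\|T_a\|^2\le11(\nu_1+\nu_2)/s_0$. Summing over $a$ gives $\lambda\ge s_0^3/11$. ∎

For the proof of Proposition 1, write $z_a=\zeta_a\hat x_a+w_a$ with $w_a\perp x_a$, and put

$$R=\sum_a\alpha_a\|z_a\|^2,\qquad\mathcal N=\sum_a\sigma_a^2\|z_a\|^2,$$

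$$P_0=\operatorname{tr}(ZH^0Z^\top)+2\|\operatorname{Sym}(Z\Theta X^\top)\|^2.$$

Then $P[Z]=P_0+\mathcal N+\tau\Gamma R$.

### B.2 Proposition 1 for Dot Product Kernels

Differentiating $k=\sum_pb_p\langle x^{\otimes p},x'^{\otimes p}\rangle$ gives $A[Z]=\mathcal N+\sum_{p\ge1}q_p$, where

$$q_p=b_p\Big\|\sum_ap\operatorname{Sym}(z_a\otimes x_a^{\otimes(p-1)})\Big\|^2.$$

Here $q_1+q_2=P_0$. Also $H^0\succeq0$ and $\alpha_a=\sum_{p\ge3}pb_p\rho_a^{p-1}>0$, so $H\succ0$.

By Eq. (7), the $a$th tensor in $q_p$ has squared norm $\rho_a^{p-1}(p^2\zeta_a^2+p\|w_a\|^2)$. Weighted by $b_p$ and summed over $p\ge3$, this lies between $\alpha_a\|z_a\|^2$ and $\tau\alpha_a\|z_a\|^2$. Lemma 1 gives

$$\lambda R\le\sum_{p\ge3}q_p\le\tfrac32\tau\Gamma R.$$

Therefore $\frac{\lambda}{\tau\Gamma}P[Z]\le A[Z]\le\frac32P[Z]$. ∎

### B.3 Proposition 1 for Stationary Kernels

Each Gaussian in the mixture has the expansion

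$$e^{-t\|x-x'\|^2/2}=\sum_{p\ge0}\frac{t^p}{p!}\big\langle e^{-t\|x\|^2/2}x^{\otimes p},\ e^{-t\|x'\|^2/2}x'^{\otimes p}\big\rangle.$$

The series may be differentiated termwise. Second derivatives of the left side are $O(t)$, so we may also differentiate under the integral over $\mu$.

Put $u_a=t\rho_a$, $e_a=e^{-u_a/2}$ and $\xi_a=z_a^\top x_a$, so that $\xi_a^2\le\rho_a\|z_a\|^2$. Then $A[Z]=\mathcal N+\sum_{p\ge0}q_p$, where

$$q_p=\int\frac{t^p}{p!}\Big\|\sum_aT_{p,a}\Big\|^2d\mu,\qquad T_{p,a}=e_a\Big(p\operatorname{Sym}(z_a\otimes x_a^{\otimes(p-1)})-t\xi_ax_a^{\otimes p}\Big).$$

For $p=0$ the first term of $T_{p,a}$ is absent.

Let $\psi(u)=1-(1+u)e^{-u}=e^{-u}\sum_{j\ge2}u^j/j!$. This function is increasing, and

$$u^2e^{-u}\le2\psi(u),\qquad u^3e^{-u}\le6\psi(u),\qquad u^2e^{-u/2}\le8\psi(u/2)\le8\psi(u).\tag{8}$$

With $\varphi_a(t)=te^{-t\rho_a/2}$, the quantities of Section 2.2 are

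$$H^0_{ab}=\int te_ae_b\,d\mu,\qquad\theta_a=\|\varphi_a\|_{L^2(\mu)},\qquad\alpha_a=\int t\,\psi(u_a)\,d\mu.$$

In particular $H^0\succeq0$ and $\theta_a,\alpha_a>0$, so $H\succ0$.

**Degrees three and higher.** Let $\pi_p(u)=e^{-u}u^p/p!$. By Eq. (7), for $t>0$,

$$\frac{t^p}{p!}\|T_{p,a}\|^2=t\,\frac{\pi_p(u_a)}{u_a}\Big((p-u_a)^2\zeta_a^2+p\|w_a\|^2\Big).$$

The sum over $p\ge3$ is $t\big(\chi(u_a)\zeta_a^2+\psi(u_a)\|w_a\|^2\big)$, where

$$\chi(u)=u^{-1}\sum_{p\ge3}(p-u)^2\pi_p(u).$$

The ratio $\chi/\psi$ is positive and continuous on $(0,\infty)$. It tends to $3$ at zero. It tends to $1$ at infinity, because the Poisson distribution has variance $u$. It therefore lies between two positive absolute constants. Since $T_{p,a}\in\mathcal T_a^p$, Lemma 1 gives absolute constants $c_2,C_2>0$ with

$$c_2\lambda R\le\sum_{p\ge3}q_p\le C_2\Gamma R.\tag{9}$$

**Degrees one and two.** The number $q_1+q_2$ is the squared $L^2(\mu)$ norm of the pair

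$$\Big(\sqrt t\sum_ae_az_a-t^{3/2}\sum_ae_a\xi_ax_a,\quad\sqrt2\sum_a\varphi_a\operatorname{Sym}(z_a\otimes x_a)-\frac{t^2}{\sqrt2}\sum_ae_a\xi_ax_a^{\otimes2}\Big).$$

We modify this pair in two steps.

First, drop the two subtracted sums. By Eqs. (6) and (8), their squared norms are at most

$$\Gamma\sum_a\|z_a\|^2\!\int t\,u_a^2e^{-u_a}d\mu\le2\Gamma R\qquad\text{and}\qquad\frac\Gamma2\sum_a\|z_a\|^2\!\int t\,u_a^3e^{-u_a}d\mu\le3\Gamma R.$$

Second, let $*$ be an index that maximizes $\rho_a$, and replace each $\varphi_a$ by $\theta_a\varphi_*/\theta_*$. For the squared exponential kernel, $\mu$ is a point mass and nothing changes. In general,

$$\|\varphi_a-\theta_a\varphi_*/\theta_*\|\le\|\varphi_a-\varphi_*\|+|\theta_a-\theta_*|\le2\|\varphi_a-\varphi_*\|.$$

Since $(1-e^{-y})^2\le y$ for $y\ge0$, we have $(e_a-e_*)^2\le e^{-u_a}\tau u_a/2$. Hence

$$\rho_a\|\varphi_a-\varphi_*\|^2=\int t\,u_a(e_a-e_*)^2d\mu\le\frac\tau2\int t\,u_a^2e^{-u_a}d\mu\le\tau\alpha_a.$$

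By Eq. (6), the replacement changes the pair by a vector of squared norm at most $8\tau\Gamma R$.

The modified pair has squared norm exactly $P_0$. The total change has squared norm at most $2\Gamma R+2(3\Gamma R+8\tau\Gamma R)$, so

$$\big(\sqrt{q_1+q_2}-\sqrt{P_0}\big)^2\le24\tau\Gamma R.\tag{10}$$

**Degree zero.** Here $q_0=\int(\sum_ate_a\xi_a)^2d\mu$. For the squared exponential kernel this vanishes on a hyperplane.

For other kernels, put $\varrho_a=\rho_a/\rho_*\in[1/\tau,1]$ and impose the $L$ linear conditions

$$\sum_a(1-\varrho_a)^l\xi_a=0,\qquad0\le l<L.$$

With $h=t\rho_*/2$ we have $e_a=e^{-h}\sum_{l\ge0}h^l(1-\varrho_a)^l/l!$. The conditions allow us to replace $e_a$ in $q_0$ by the tail $r_a$ of this series over $l\ge L$.

Use $1-\varrho\le(1-\varrho/2)^2$ and $e^y-1\le\min\{1,y\}e^y$ to get

$$r_a\le(1-\varrho_a/2)^Le^{-h}\big(e^{h(1-\varrho_a/2)}-1\big)\le e^{-L/(2\tau)}e^{-u_a/4}\min\{1,h\}.$$

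Now $\min\{1,h\}^2\le h\le\tau u_a/2$ and $e^{-L/\tau}\le1/(2N)$. Cauchy–Schwarz and Eq. (8) give

$$q_0\le N\sum_a\|z_a\|^2\!\int t\,u_ar_a^2\,d\mu\le\frac\tau4\sum_a\|z_a\|^2\!\int t\,u_a^2e^{-u_a/2}d\mu\le2\tau R.\tag{11}$$

**Conclusion.** By Eqs. (9) and (10), for all $Z$,

$$P[Z]\le2(q_1+q_2)+\mathcal N+49\tau\Gamma R\le\Big(2+\frac{49\tau\Gamma}{c_2\lambda}\Big)A[Z]$$

when $\lambda>0$. Since $\tau\Gamma/\lambda\ge1$, this is the lower bound. For $\lambda=0$ that bound is trivial.

On the subspace of codimension at most $L$ found above, Eqs. (9)–(11) give

$$A[Z]\le\mathcal N+2\tau R+2P_0+48\tau\Gamma R+C_2\Gamma R\le(50+C_2)P[Z].\qquad∎$$

## C Preconditioned Inference

We prove Theorem 2. Proposition 1 gives $A\succ0$. The component $Z_\perp$ is computed exactly, and the splitting (3) is $A$-orthogonal. It therefore suffices to reach relative accuracy $\varepsilon$ for $M$. The preconditioner for $M$ is

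$$P_Y[W]:=P[QW]=\operatorname{tr}(WHW^\top)+2\|\operatorname{Sym}(W\Theta Y^\top)\|^2.$$

**Cost of an iteration.** Factor $H=JJ^\top$. Compute a full singular value decomposition $Y\Theta J^{-\top}=U\Sigma V^\top$, with singular values $\varsigma_1,\dots,\varsigma_d$. In the variables $\hat W=U^\top WJV$, we have $W\Theta Y^\top=U\hat W\Sigma^\top U^\top$. Hence

$$P_Y[W]=\|\hat W\|^2+\frac12\sum_{i,j\le d}\big(\varsigma_j\hat W_{ij}+\varsigma_i\hat W_{ji}\big)^2.$$

This form couples each entry only with its transpose. Applying $P_Y^{-1}$ thus takes four matrix products and $O(Nd)$ solves of order at most two. Applying $M$ takes three products and one evaluation of $\mathcal C$. Each product costs $O(N^2d)$. The setup, including $\Gamma$, costs $O(N^2D+N^3)$.

**Number of iterations.** Restrict Proposition 1 to $Z=QW$. By the min–max principle, the eigenvalues of $P_Y^{-1}M$ lie in

$$I=[c_1\lambda/(\tau\Gamma),\,C_1],$$

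except for at most $L$ eigenvalues $\vartheta_i>C_1$.

After $j$ iterations from zero, the relative error of CG in the $M$-norm is at most the maximum of $|g|$ on the spectrum, for any polynomial $g$ of degree at most $j$ with $g(0)=1$.

Let $g_0$ be the Chebyshev polynomial for $I$, normalized by $g_0(0)=1$. Degree $O(\sqrt{\tau\Gamma/\lambda}\log(2/\varepsilon))$ suffices for $|g_0|\le\varepsilon$ on $I$. Take

$$g(x)=g_0(x)\prod_i(1-x/\vartheta_i).$$

The product vanishes at the outlying eigenvalues and has modulus at most one on $I$. This proves Eq. (5). ∎

## D Further Details about Applications

In this appendix $\|\cdot\|$ denotes the operator norm when applied to a matrix.

### D.1 Proof of Corollary 1

Let $\ell=\ln D$, and let $C$ denote constants that depend only on the sub-Gaussian norm. We may assume $N\le D^2$.

We apply the Bernstein and Hoeffding inequalities and the norm bound for sub-Gaussian matrices (Vershynin, 2018, Chapters 2–4). With a union bound, they show that with probability at least $1-D^{-2}$,

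$$\tfrac D2\le\rho_a\le2D,\qquad\|X\|\le C(\sqrt N+\sqrt D),\qquad\|\hat x_a\|_\infty\le\delta,\qquad|S_{ab}|\le\delta\ \ (a\ne b),\tag{12}$$

where $\delta=C\sqrt{\ell/D}$. This gives the claims on $\rho_a$ and $\Gamma$. It remains to bound $\lambda$.

**Single blocks and pairs.** Let $U_a:\mathbb R^D\to\mathcal T_a^3$ be the isometry

$$\zeta\hat x_a+w\mapsto\operatorname{Sym}\big((\zeta\hat x_a+\sqrt3w)\otimes\hat x_a^{\otimes2}\big),\qquad w\perp\hat x_a,$$

with $U_a=0$ if $x_a=0$. Let $\Pi$ set to zero all tensor entries with a repeated index. It is an orthogonal projection that commutes with $\operatorname{Sym}$. The matrices $V_a=\Pi U_a$ are independent and have norm at most one.

Under (12), the entries of $y\otimes\hat x_a^{\otimes2}$ with a repeated index have sum of squares at most $3\delta^2\|y\|^2$. By Eq. (7), $\|y\|^2\le3\|\operatorname{Sym}(y\otimes\hat x_a^{\otimes2})\|^2$. Hence $\|(I-\Pi)U_a\|\le3\delta$. Moreover,

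$$\big\langle\operatorname{Sym}(y\otimes\hat x_a^{\otimes2}),\operatorname{Sym}(y'\otimes\hat x_b^{\otimes2})\big\rangle=\tfrac13S_{ab}^2\,y^\top y'+\tfrac23S_{ab}(y^\top\hat x_b)(y'^\top\hat x_a),$$

so $\|U_a^\top U_b\|\le3\delta$ for $a\ne b$. Therefore

$$V_a^\top V_a\succeq(1-9\delta^2)I,\qquad\|V_a^\top V_b\|\le3\delta+9\delta^2\quad(a\ne b).\tag{13}$$

The law of $x_a$ is invariant under signed permutations, so $\mathbb EV_aV_a^\top$ commutes with their action. Consider this operator in the orthonormal basis indexed by three-element subsets of coordinates. Sign changes force it to be diagonal, and permutations force its diagonal to be constant. Its trace is at most $D$, so

$$\|\mathbb EV_aV_a^\top\|\le\epsilon_0:=D\Big/\binom D3=O(D^{-2}).\tag{14}$$

**Concentration.** Consider independent positive semidefinite matrices $Y_i$ of order $n$ with $\|Y_i\|\le b$ and $\|\sum_i\mathbb EY_i\|\le v$. The matrix Chernoff bound (Tropp, 2012) states that

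$$\Pr\Big[\Big\|\sum_iY_i\Big\|\ge t\Big]\le n\,(\mathrm ev/t)^{t/b}\qquad(t\ge\mathrm ev).$$

Without the assumption $\|Y_i\|\le b$, we apply it to $Y_i\mathbf 1\{\|Y_i\|\le b\}$, whose mean is no larger. For $n\le D^3$, this shows that with probability at least $1-D^{-7}$,

$$\max_i\|Y_i\|\le b\quad\Longrightarrow\quad\Big\|\sum_iY_i\Big\|\le8v+10b\ell.\tag{15}$$

For an index set $J$, let $V_J$ be the concatenation of the $V_a$ with $a\in J$. Let $V$ be the full concatenation. We apply (15) in two ways.

First fix $a$, condition on $x_a$, and take the matrices $V_a^\top V_iV_i^\top V_a$ for $i\ne a$. By Eqs. (13) and (14), for every $J\not\ni a$,

$$\|V_a^\top V_J\|^2\le b_1:=8N\epsilon_0+10\ell(3\delta+9\delta^2)^2=O(N/D^2+\ell^2/D).$$

Next, halve $\{1,\dots,N\}$ recursively. For each of the fewer than $N$ sibling pairs $(I,J)$, condition on the inputs in $J$ and take the matrices $V_J^\top V_aV_a^\top V_J$ for $a\in I$. With $b=b_1$ we obtain

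$$\|V_I^\top V_J\|^2\le8N\epsilon_0\|V\|^2+10b_1\ell.$$

The event (12) and these at most $2N$ instances of (15) hold together with probability at least $1-1/D$.

**The off-diagonal part.** Let $\mathsf O$ be the block off-diagonal part of $V^\top V$, so that $\|V\|^2\le1+\|\mathsf O\|$. Each of the $O(\ell)$ levels of the halving contributes a matrix to $\mathsf O$. Its norm is the largest $\|V_I^\top V_J\|$ on that level. Hence

$$\|\mathsf O\|^2\le C\ell^2\big(N\epsilon_0(1+\|\mathsf O\|)+b_1\ell\big)\le C\big(c_0(1+\|\mathsf O\|)+\ell^5/D\big).$$

For small $c_0$ and large $D$, this forces $\|\mathsf O\|\le1/4$, and also $9\delta^2\le1/4$. Then $V^\top V\succeq I/2$. Since $\Pi$ is a contraction, $\lambda\ge1/2$.

Finally, $N^2d\sqrt{1+N/D}\le\sqrt2N^3$, and $L=O(\log 2N)$. Theorem 2 gives the stated cost. ∎

### D.2 Proof of Corollary 2

For a standard Gaussian $D'\times N$ matrix with $D'\ge N$, each of the events

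$$s_{\max}>\sqrt{D'}+\sqrt N+u,\qquad s_{\min}<\sqrt{D'}-\sqrt N-u$$

has probability at most $e^{-u^2/2}$ (Davidson & Szarek, 2001). We take $u=\sqrt D/10$ and choose any fixed center $c$ with $\|c\|=4$.

The first bound gives $\|x_a\|\le2.6$. Hence $1.4\le\|x_a-c\|\le6.6$ and $\tau\le23$.

Now project onto the orthogonal complement of the span of the vectors $\bar x_a-c$. This space has dimension at least $3D/4$, and only the Gaussian perturbations survive the projection. The second bound gives

$$s_{\min}\big([x_1-c,\dots,x_N-c]\big)\ge\eta\Big(\frac{\sqrt3}2-\frac12-\frac1{10}\Big)\ge\frac\eta4.$$

Thus $\lambda_{\min}(S)\ge\eta^2/700$, and Lemma 1 gives $\lambda=\Omega(\eta^6)$.

Since $\Gamma\le N$ and $L=O(\log2N)$, Theorem 2 gives the stated number of iterations. With a multiplication algorithm of exponent at most $5/2$, each iteration costs $O(N^{5/2})$. ∎
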